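# A Sharp Threshold in the Number of Pure Indicators for Orienting Linear Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two pure indicators per latent variable suffice to identify causal directions in a linear latent variable model with suitably placed non-Gaussian noises. We determine how far this result survives in finite samples. We take the loadings, the latent covariance and the Markov equivalence class as fixed and known. Each structural noise has a bounded fourth moment and is either Gaussian or at Kolmogorov distance at least $\delta$ from Gaussian. Each latent has $m$ pure indicators whose errors are independent, have bounded variance, and are otherwise arbitrary.

As $\delta\to0$, the minimax sample size for recovering the identifiable directions jumps at an explicit value $m_*\asymp1/\delta$. It is $\exp(\Theta(\delta^{-2}))$ at $0.99m_*$ and $\exp(\Theta(\delta^{-1}))$ at $1.01m_*$. We find the order of its logarithm on both sides of the threshold, and the leading constant in two regimes. With two indicators, the sample size is $\exp((\pi/2+o(1))\delta^{-2}\log(1/\delta))$. It is polynomial in $1/\delta$ if and only if $m=\Omega(\delta^{-2}/\log(1/\delta))$.

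## Introduction

Many quantities in psychology and the social sciences are seen only through noisy indicators, such as questionnaire items. An investigator who wants the causal relations among these quantities must decide how many subjects to sample and how many indicators to collect.

Identification theory gives an encouraging answer to the second question. Chen et al. (2022) allow any mixture of Gaussian and non-Gaussian noises and require only two pure indicators per latent. They show that an edge can be oriented when one endpoint has non-Gaussian noise, or when non-Gaussianity reaches it suitably from an ancestor. By Cramér's theorem, measurement error cannot erase this non-Gaussianity.

Their guarantee is asymptotic, however. Can it be improved to a useful sample bound when the noise is a definite distance $\delta$ from Gaussian? If two indicators are too few for that, how many are needed?

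We answer both questions for every fixed equivalence class with an undirected edge. We assume known loadings and latent covariance, structural noises with bounded fourth moments, and independent measurement errors of variance at most $\sigma^2$. Let $n^*$ be the minimax sample size, and let
$$m_*=\frac{\sigma A_\infty}{\sqrt{2\pi}\,\delta}.$$
Here $A_p$ is the largest $\ell_p$ norm of a standardized structural equation that the equivalence class leaves undetermined. For fixed $\xi\in(0,1/2)$ and $\delta\to0$, we prove the following.

| Indicators per latent | $\log n^*$ |
|---|---|
| $2\le m\ll1/\delta$ | $(1+o(1))\,\frac{\pi}{2\delta^2}\log\frac1{m\delta}$ |
| $m\sim(1-\xi)m_*$ | $\Theta(\delta^{-2})$ |
| $m\sim(1+\xi)m_*$ | $\Theta(\delta^{-1})$ |
| $1/\delta\ll m\ll\delta^{-2}/\log(1/\delta)$ | $(1+o(1))\,\frac{\pi\sigma^2A_2^2}{2m\delta^2}$ |
| $m=\Omega(\delta^{-2}/\log(1/\delta))$ | $\Theta(\log(1/\delta))$ |

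This work makes three contributions. 1) We prove lower bounds that hold for every method, whatever its running time. 2) We give an estimator that matches them, including the location of the jump and both leading constants. 3) For two latents, we show that the same table holds when the edge is promised to be identifiable and only its direction is requested.

## Related Works

For observed variables, Shimizu et al. (2006) identified linear models with non-Gaussian noises. Hoyer et al. (2008) described what remains identifiable when some noises are Gaussian, and Cai, Gao, and Hara (2024) gave a faster algorithm for that setting. For latent variables, Silva et al. (2006) recovered the Markov equivalence class, Xie et al. (2020) oriented edges under non-Gaussianity, and Chen et al. (2022) treated arbitrary distributions.

On the quantitative side, Sokol, Maathuis, and Falkeborg (2014) studied independent component analysis with nearly Gaussian sources. Laplante, Ambroise, and Humbert (2026) recover causal orders of observed variables from Wasserstein distances to the Gaussian. Balanov, Bendory, and Edidin (2026) study latent variable models as the signal strength tends to zero. To our knowledge, the trade-off between samples, indicators and distance from Gaussianity has not been determined before.

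The closest analytic result is Sapogov's stability estimate for Cramér's theorem, which Maloshevskii (1968) proved sharp; see also Bobkov, Chistyakov, and Götze (2016). It says that a nondegenerate summand of a sum within $\eta$ of Gaussian is within $O(1/\sqrt{\log(1/\eta)})$ of Gaussian. An exponent of order $\delta^{-2}$ is therefore familiar. Our contribution is the dependence on $m$, including the extra logarithm, the jump and the constants.

We borrow several ideas:

- calibration from repeated measurements (Kotlarski 1967);
- the finite-difference proof of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973);
- contraction in Fourier metrics (Gabetta, Toscani, and Wennberg 1995);
- lower bounds from Gauss quadrature (Wu and Yang 2020);
- residual bounds for Galerkin approximations of an exponential (Lubich 2008).

## Problem Definition

Let $L=(L_1,\dots,L_N)$ be the latent variables. Fix $\sigma>0$, $\kappa>3$, a positive definite matrix $\Sigma$, and a Markov equivalence class $\mathcal C$ containing at least two DAGs. Assume that $\mathcal N(0,\Sigma)$ is Markov and faithful to these DAGs. All of these objects are known to the learner.

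For $G\in\mathcal C$, write the standardized residual of $L_z$ on its parents as $w_z^G\cdot L$. The vectors $w_1^G,\dots,w_N^G$ are orthonormal for $\langle x,y\rangle=x^\top\Sigma y$. Call $z$ *free* if its parent set varies over $\mathcal C$. Put
$$\mathcal W=\{w_z^G:G\in\mathcal C,\ z\text{ free}\},\qquad A_p=\max_{w\in\mathcal W}\|w\|_p .$$
Let $\Phi$ denote the standard normal law and its distribution function. Set $\gamma(t)=e^{-t^2/2}$ and $d(Y)=\sup_x|P(Y\le x)-\Phi(x)|$.

**Definition 1 (Model).** A model consists of a DAG $G\in\mathcal C$ and noise laws satisfying A1 and A2. It has *margin* $\delta$ if it also satisfies A3.

- **A1. [Structural noises]** The variables $\varepsilon_z=w_z^G\cdot L$ are independent, with mean 0, variance 1 and $E\varepsilon_z^4\le\kappa$.
- **A2. [$m$-Purity]** We observe $X_{ij}=L_i+e_{ij}$ for $i\le N$ and $j\le m$, where $m\ge2$. The errors are independent of each other and of $L$. Their laws are unknown, with mean 0 and variance at most $\sigma^2$.
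- **A3. [Margin]** Each $\varepsilon_z$ is Gaussian or has $d(\varepsilon_z)\ge\delta$.

Some tail condition is needed in A1. Without one, all the latent variance could sit on an event of arbitrarily small probability.

**Definition 2 (Pattern and sample complexity).** Consider the DAGs in $\mathcal C$ that give every node with non-Gaussian noise the same parents as $G$ does. The *pattern* of the model directs exactly the edges on which these DAGs agree. Let $n^*=n^*(\delta,m)$ be the least number of independent copies of $X$ from which some estimator finds the pattern with probability at least $2/3$, in every model with margin $\delta$.

The pattern is the distribution-equivalence pattern of Hoyer et al. (2008). Since indicators can be discarded, $n^*$ is nonincreasing in $m$.

Throughout, we write
$$T=\sqrt{\pi/2}\,/\delta,\qquad\text{so that}\qquad m_*=\sigma A_\infty T/\pi .$$
We fix $\xi\in(0,1/2)$ and take $\delta$ sufficiently small. Positive constants $c,C$, and implied constants, may depend on $\Sigma,\mathcal C,\sigma,\kappa,\xi$, but never on $\delta$ or $m$. Proofs are in the Supplementary Material.

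## Lower Bounds for the Structural Model

Fix $G\in\mathcal C$, a free node $z$, and $w=w_z^G$. Give all measurement errors a common density $q$. Let $P_\nu$ be the law of $X$ when $\varepsilon_z\sim\nu$ and the other structural noises are Gaussian. The law $P_\Phi$ does not depend on $G$ or $z$.

Call $\nu$ *admissible* if it has the moments required by A1 and is at Kolmogorov distance at least $\delta$ from $\Phi$. An admissible $\nu$ directs every edge at $z$, so its pattern differs from the all-Gaussian pattern. We construct three examples in which the squared Hellinger distance $d_H^2(P_\nu,P_\Phi)=\int(\sqrt{p_\nu}-\sqrt{p_\Phi})^2$ is nevertheless tiny.

The first matches about $T^2/2$ Gaussian moments.

**Lemma 1.** *If $m\le m_*$, some $q$ and admissible $\nu$ give*
$$d_H^2(P_\nu,P_\Phi)\le e^{CT^2}(m/T)^{(1-\xi)T^2}.$$

The second explains the threshold. A Gaussian restricted to a lattice of spacing $2\pi/T$ is about $\delta$ away from Gaussian, but its characteristic function first shows this near frequency $T$. An error of variance $\sigma^2$ can block every frequency above $\pi/\sigma$. Then $m$ indicators together pass only frequencies up to $\pi m/\sigma$ in each latent coordinate, and $Tw$ may lie outside that range.

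**Lemma 2.** *If $m\le(1-\xi)\sigma\|w\|_\infty T/\pi$, some $q$ and admissible $\nu$ give $d_H^2(P_\nu,P_\Phi)\le e^{-cT^2}$.*

Above the threshold, this frequency can still be attenuated.

**Lemma 3.** *If $m\ge m_*$, Gaussian errors and some admissible $\nu$ give*
$$d_H^2(P_\nu,P_\Phi)\le C\exp\big(-(1-\xi)\sigma^2\|w\|_2^2T^2/m\big).$$

In each lemma, $q$ satisfies A2 and depends only on $\sigma$. Two-point testing now gives the lower bounds.

**Theorem 1 (Lower bounds).** *Under A1–A3:*

- *(a) if $m\le m_*$, then $\log n^*\ge(1-\xi)T^2\log(T/m)-CT^2$;*
- *(b) if $m\le(1-\xi)m_*$, then $\log n^*\ge cT^2$;*
- *(c) if $m\ge m_*$, then $\log n^*\ge(1-\xi)\sigma^2A_2^2T^2/m-C$;*
- *(d) for every $m$, $n^*\ge1/(12\delta)$.*

## An Estimator That Attains the Lower Bounds

Let $F$, $f$, $f_z$ and $g_{ij}$ be the characteristic functions of $X$, $L$, $\varepsilon_z$ and $e_{ij}$. Then
$$F(t)=f(\omega)H(t),\qquad \omega_i=\sum_jt_{ij},\qquad H(t)=\prod_{i,j}g_{ij}(t_{ij}).\tag{1}$$

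**Algorithm 1: Minimum-distance orientation, with parameters $B,\eta$**

1. Form a grid of mesh $c\eta/m$ in $[-B,B]^{Nm}$.
2. Compute the empirical characteristic function $\widehat F$ on the grid.
3. Return the pattern of any model with margin $\delta$ such that $|F-\widehat F|<\eta/4$ on the grid. If there is none, return any pattern.

We make no claim about its running time. To analyze its accuracy, we compare two models and use primes for the second. A node is *changed* if its parents differ in the two DAGs. The models *conflict* if some free node $z$ has $d(\varepsilon_z)\ge\delta$, and either $z$ is changed or $\varepsilon'_z$ is Gaussian. Two models with margin $\delta$ and different patterns conflict, possibly after exchanging their roles.

First, two indicators calibrate the unknown errors near frequency zero.

**Lemma 4.** *There is a constant $r\in(0,1]$ with the following property. Suppose $|F-F'|\le\eta\le r^2/m$ on $[-r,r]^{Nm}$. Then $|g_{ij}|\ge0.9$ and $|g_{ij}-g'_{ij}|\le C\sqrt\eta$ on $[-r,r]$. Moreover, there is $\mu\in\mathbb R^N$ with $\|\mu\|_2\le C\sqrt\eta$ such that, for $\|\omega\|_\infty\le rm$ and $t_{ij}=\omega_i/m$,*
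$$|f(\omega)-e^{i\mu\cdot\omega}f'(\omega)|\le\eta/|H(t)|+Cm\eta,\tag{2}$$
$$|f(\omega)-f'(\omega)|\le\eta/|H(t)|+Cm\sqrt\eta.\tag{3}$$

Second, a conflict is visible in the latent law by frequency about $T$.

**Lemma 5.** *(a) Suppose $|f(tw)-f'(tw)|\le\zeta$ for all $w\in\mathcal W$ and $|t|\le S$. For every changed node $j$ and $|t|\le S$, both $f_j(t)$ and $f'_j(t)$ are within $C\zeta^{1/6}|t|^{5/2}$ of $\gamma(t)$.*

*(b) If the models conflict, then $|f(tw)-f'(tw)|>\delta^{40}$ for some $w\in\mathcal W$ and $|t|\le(1+\xi)T$.*

Below the threshold, that frequency may be unobservable. The next lemma gives the cost of reaching it by extrapolation. It needs no moment assumption.

**Lemma 6.** *There is $C_\xi$, depending only on $\xi$, with the following property. Let $S\ge C_\xi$, $0<W\le S$, and*
$$\Lambda(S,W)=(1+\xi)\frac{S^2}{2}\log\frac SW+C_\xi S^2 .$$
*Any characteristic function within $e^{-\Lambda(S,W)}$ of $\gamma$ on $[-W,W]$ is within $e^{-S}$ of $\gamma$ on $[-S,S]$.*

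**Theorem 2 (Upper bounds).** *Under A1–A3, Algorithm 1 with suitable parameters shows:*

- *(a) if $m\le m_*$, then $\log n^*\le(1+\xi)^3T^2\log(T/m)+CT^2$;*
- *(b) if $m\ge(1+\xi)m_*$, then $\log n^*\le CT$;*
- *(c) if $m\ge CT$, then $\log n^*\le(1+\xi)^3\sigma^2A_2^2T^2/m+C\log T$.*

Together, the two theorems give the main result.

**Theorem 3 (Sample complexity of the structural model).** *Fix known $\Sigma,\mathcal C,\sigma,\kappa$ as above and $\xi\in(0,1/2)$. Under A1–A3, as $\delta\to0$, uniformly in $m$,*
$$\log n^*\asymp\begin{cases}\delta^{-2}\log(2m_*/m),&2\le m\le(1-\xi)m_*,\\[3pt] \dfrac1{m\delta^2}+\log\dfrac1\delta,&m\ge(1+\xi)m_*.\end{cases}$$
*Furthermore,*
$$\log n^*\sim\begin{cases}\dfrac{\pi}{2\delta^2}\log\dfrac1{m\delta},&\text{if }m\delta\to0,\\[8pt] \dfrac{\pi\sigma^2A_2^2}{2m\delta^2},&\text{if }m\delta\to\infty\text{ and }m\delta^2\log(1/\delta)\to0.\end{cases}$$
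*In particular, $n^*\le\delta^{-O(1)}$ if and only if $m=\Omega(\delta^{-2}/\log(1/\delta))$.*

The difficulty remains when the learner is told that the edge is identifiable.

**Corollary 1.** *Consider two latents with unit variances and correlation $\rho$, where $0<|\rho|<1$. Assume A1 and A2, and that at least one structural noise has $d(\varepsilon_z)\ge\delta$. The minimax sample size for deciding between $L_1\to L_2$ and $L_2\to L_1$ obeys Theorem 3, with*
$$m_*=\frac{\sigma}{\delta\sqrt{2\pi(1-\rho^2)}},\qquad A_2^2=\frac{1+\rho^2}{1-\rho^2}.$$

**Example 1.** Let $\mathcal C$ consist of the complete DAGs on $x,y,z$. Compare the orders $x,z,y$ and $y,z,x$, with only $\varepsilon_z$ non-Gaussian. The edge between $x$ and $y$ has Gaussian noise at both ends. It is identifiable through inherited non-Gaussianity, as in the second condition of Chen et al. (2022). Lemma 1 places both orders close to the same $P_\Phi$. With two indicators, orienting this edge therefore needs at least $\exp((\pi/2-o(1))\delta^{-2}\log(1/\delta))$ samples in the worst case.

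**Remark 1.** If all errors are known to be $\mathcal N(0,\sigma^2)$, then $H(t)=\exp(-\sigma^2\|\omega\|_2^2/(2m))$ at $t_{ij}=\omega_i/m$. Lemma 5(b) then gives the bound of Theorem 2(c) for every $m$. The jump is thus caused by allowing arbitrary error distributions.

## Conclusion

Two pure indicators suffice for identification, but a polynomial sample guarantee at margin $\delta$ requires order $\delta^{-2}/\log(1/\delta)$ of them. Between these extremes, the exponent drops from order $\delta^{-2}$ to order $\delta^{-1}$ at an explicit threshold. The lower bounds remain valid when the loadings, covariance and equivalence class are unknown, while our upper bounds assume that they are known. We have not determined the behavior inside the window $m=(1+o(1))m_*$, or the best exponent in the polynomial regime.

## Supplementary Material

Let $\phi_v$ be the $\mathcal N(0,v)$ density. Let $h_j$ be the orthonormal Hermite polynomials for $\Phi$, so that $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Write $\Delta_hu(t)=u(t+h)-u(t)$. We use four classical facts.

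**F1 (Whitney 1957).** Let $u$ be continuous on a compact interval $I$, with $|\Delta_h^ku(t)|\le\eta$ whenever $t,t+kh\in I$. Then $u$ is uniformly within $C_k\eta$ of a polynomial of degree less than $k$.

Suppose also that $I$ is symmetric, $u(0)=0$ and $u(-t)=\overline{u(t)}$. Symmetrizing the polynomial and removing its constant term, we may take it to be $iat$ for $k=2$, and $iat-bt^2/2$ for $k=3$, with $a,b$ real.

**F2 (Smoothing with Beurling's function; Vaaler 1985).** If $Y$ has characteristic function $u$, then
$$d(Y)\le\frac{\sqrt{\pi/2}}S+C\int_{-S}^S\frac{|u(t)-\gamma(t)|}{|t|}\,dt .$$
The first term is $\pi/S$ times the maximum of the normal density. If $E|Y|\le2$, then $|u(t)-\gamma(t)|\le3|t|$. If in addition $|u-\gamma|\le\zeta$ on $[-S,S]$, it follows that
$$d(Y)\le\sqrt{\pi/2}\,/S+C\sqrt{\zeta S}.\tag{4}$$

**F3 (Bohman 1960; Ehm, Gneiting, and Richards 2004).** A law whose characteristic function vanishes outside $[-b,b]$ has second moment at least $\pi^2/b^2$. The bound is attained by the density proportional to $\cos^2(bx/2)/(\pi^2-b^2x^2)^2$.

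**F4 (Gauss quadrature; Szegő 1975).** There is a symmetric law $\nu_k$ on the zeros of $h_k$, with mass $1/(kh_{k-1}(x)^2)$ at $x$, that matches the first $2k-1$ moments of $\Phi$. By the quadrature remainder formula, each of its even moments is at most that of $\Phi$.

### Proof of Lemma 1

Take an odd integer $k=(1-\xi)T^2/4+O(1)$ and $\nu=\nu_k$. Since
$$h_{k-1}(0)^2=2^{-(k-1)}\binom{k-1}{(k-1)/2}\sim\sqrt{\frac2{\pi k}},$$
the atom at zero is asymptotic to $2\delta/\sqrt{1-\xi}$. The Kolmogorov distance to a continuous law is at least half of any atom. The fourth moment is 3, so $\nu$ is admissible.

Next we construct $q$. Let $s(x)=\sin x/x=\frac12\int_{-1}^1e^{itx}dt$. Differentiating under the integral and integrating by parts gives $|s^{(j)}(x)|\le\min(1,2/|x|)$ for every $j\ge0$. Hence $|(s^4)^{(j)}(x)|\le C4^j(1+|x|)^{-4}$.

Let $q_0$ be the convolution of $s^4$ with $(1+|x|)^{-4}$. Then
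$$q_0(x)\ge c(1+|x|)^{-4},\qquad |q_0^{(j)}(x)|\le C4^j(1+|x|)^{-4}.$$
Normalize $q_0$ and rescale it to variance $\sigma^2$. The resulting even density $q$ satisfies $|q^{(j)}|\le b^jq$ for all $j\ge0$, with a constant $b$.

Write $L=\alpha\varepsilon_z+R$, where $\alpha=\Sigma w$ and $R$ is independent of $\varepsilon_z$. The density of $X$ at $x$ given $\varepsilon_z=u$ is
$$Q(u)=E\prod_{i,j}q(x_{ij}-\alpha_iu-R_i).$$
Leibniz's rule gives $|Q^{(j)}|\le W^jQ$, where $W=bm\|\alpha\|_1$. Thus $Q$ equals its Taylor series, which can be integrated term by term. By F4,
$$|p_\nu(x)-p_\Phi(x)|\le Q(0)\sum_{j\ge k}\frac{(W^2/2)^j}{j!}\le Q(0)\,e^{W^2/2}\Big(\frac{eW^2}{2k}\Big)^k .$$
Also $Q(u)\ge Q(0)e^{-W|u|}$, so Jensen's inequality gives $p_\Phi(x)\ge Q(0)e^{-W}$. Since $W\le CT$,
$$|p_\nu/p_\Phi-1|\le e^{CT^2}(m/T)^{2k}.$$
The square of this bound dominates $d_H^2$. ∎

### A lattice law for Lemmas 2 and 3

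Let $T_0=(1-\xi/4)T$ and $h=2\pi/T_0$. For $v\in[3/4,5/4]$, put mass $Z^{-1}h\phi_v(jh)$ at $jh$ for each $j\in\mathbb Z$, where $Z$ normalizes. By Poisson summation, $Z=1+O(e^{-vT_0^2/2})$ and the characteristic function is
$$Z^{-1}\sum_{l\in\mathbb Z}e^{-v(t-lT_0)^2/2}.\tag{5}$$
The variance is therefore $v+O(T^2e^{-3T_0^2/8})$, and the fourth moment is $3v^2+o(1)$. By continuity, some $v$ with $|v-1|\le e^{-T_0^2/4}$ gives variance exactly 1. Let $\nu$ be this law.

Its atom at zero is asymptotic to $\sqrt{2\pi}/T_0=2\delta/(1-\xi/4)$, so $\nu$ is admissible. By (5), its characteristic function is within $e^{-cT^2}$ of $\gamma$ for $|t|\le(1-\xi/2)T$.

### Proof of Lemma 2

Use the lattice law, and let $q$ be the extremal density in F3 with $b=\pi/\sigma$. Let $D$ be the difference between the laws of $L$ under $\nu$ and under $\Phi$. Its Fourier transform at $\omega=\sum_jx_jw_j^G$ is
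$$\widehat D(\omega)=(f_z(x_z)-\gamma(x_z))\prod_{j\ne z}\gamma(x_j).$$
Suppose $\|\omega\|_\infty\le(1-3\xi/4)\|w\|_\infty T$. Either $|x_z|\le(1-\xi/2)T$, or $\|\omega-x_zw\|_\infty\ge\xi\|w\|_\infty T/4$. The latter forces $\sum_{j\ne z}x_j^2\ge cT^2$. In both cases $|\widehat D(\omega)|\le e^{-cT^2}$.

Choose a fixed even Schwartz function $\vartheta_0$ whose Fourier transform is 1 on the centered cube of half-width $(1-\xi)\|w\|_\infty$, and 0 outside that of half-width $(1-3\xi/4)\|w\|_\infty$. Put $\vartheta(y)=T^N\vartheta_0(Ty)$ and $u=D*\vartheta$.

Fourier inversion gives $\|u\|_\infty\le CT^Ne^{-cT^2}$. Since $L$ has bounded first moments, $\int\|y\|_2|u(y)|\,dy\le C$. Splitting the integral at radius $R$ gives
$$\|u\|_1\le CR^NT^Ne^{-cT^2}+C/R.$$
With $R=e^{cT^2/(N+1)}$, this is at most $e^{-c'T^2}$.

Let $Q_x(y)=\prod_{i,j}q(x_{ij}-y_i)$. As a function of $y$, it is integrable and its Fourier transform is supported in $[-bm,bm]^N$. Since $bm\le(1-\xi)\|w\|_\infty T$, we have $Q_x*\vartheta=Q_x$. Therefore
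$$p_\nu(x)-p_\Phi(x)=\int Q_x\,dD=\int Q_x(y)u(y)\,dy .$$
As $\int Q_x(y)\,dx=1$, we obtain $d_H^2\le\|p_\nu-p_\Phi\|_1\le\|u\|_1$. ∎

### Proof of Lemma 3

Use the lattice law and $\mathcal N(0,\sigma^2)$ errors. Let $p_v$ be the density of $X$ when instead $\varepsilon_z\sim\mathcal N(0,v)$, and let $\Sigma_v$ be the corresponding latent covariance. In that Gaussian model, the posterior density $\varpi_x$ of $\varepsilon_z$ given $X=x$ is normal, with variance
$$\tau^2=w^\top(\Sigma_v^{-1}+m\sigma^{-2}I)^{-1}w=(1+O(1/m))\,\sigma^2\|w\|_2^2/m .$$
Since $m\ge m_*\to\infty$, we have $(1-\xi/2)\sigma^2\|w\|_2^2/m\le\tau^2\le1/2$.

If $\tau T_0<1$, the lemma is trivial for large $C$. Otherwise, Bayes' formula and Poisson summation give, uniformly in $x$,
$$p_\nu(x)/p_v(x)=Z^{-1}h\sum_j\varpi_x(jh)=1+O(e^{-\tau^2T_0^2/2}).$$
The Hellinger distance between $p_v$ and $p_\Phi$ is at most $C|v-1|\le Ce^{-T_0^2/4}$. By the triangle inequality, $d_H^2(P_\nu,P_\Phi)\le Ce^{-\tau^2T_0^2}$. Finally, $T_0^2\ge(1-\xi/2)T^2$. ∎

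### Proof of Theorem 1

A successful estimator separates $P_\nu^{\otimes n}$ from $P_\Phi^{\otimes n}$, so their total variation distance is at least $1/3$. That distance is at most $\sqrt n\,d_H(P_\nu,P_\Phi)$. Hence $n^*\ge1/(9d_H^2)$. Parts (a)–(c) follow from Lemmas 1–3, with $w$ chosen to maximize the relevant norm.

For (d), let $\nu$ be the mixture of $\Phi$, with weight $1-4\delta$, and a uniform sign, with weight $4\delta$. It has atoms of mass $2\delta$ and is admissible. The total variation distance for $n$ samples is at most $4n\delta$. ∎

### Proof of Lemma 4

By the variance bounds, we can choose $r$ so that the characteristic function of every $L_i$ and every $e_{ij}$, in every model, is within $0.1$ of 1 on $[-2r,2r]$.

Fix $i$. Let $D$ be the difference of the principal logarithms of the two characteristic functions of $L_i$, and let $d_j=\log g_{ij}-\log g'_{ij}$. Apply (1) with one or two nonzero coordinates. For $|x|,|y|\le r$,
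$$D(x)+d_j(x)=O(\eta),\qquad D(x+y)+d_1(x)+d_2(y)=O(\eta).$$
Indeed, each left side has modulus less than 1, and its exponential is $1+O(\eta)$.

Thus $D(x+y)-D(x)-D(y)=O(\eta)$, so the second differences of $D$ on $[-r,r]$ are $O(\eta)$. By F1, $D(x)=i\mu_ix+O(\eta)$ with $\mu_i$ real. Both latent means vanish, so $|D(x)|\le Cx^2$. Taking $x=\sqrt\eta$ gives $|\mu_i|\le C\sqrt\eta$.

It follows that $g'_{ij}(x)=g_{ij}(x)e^{i\mu_ix+O(\eta)}$ on $[-r,r]$, which proves the first claim. At $t_{ij}=\omega_i/m$, we get $H'(t)=H(t)e^{i\mu\cdot\omega+O(m\eta)}$. Dividing $|fH-f'H'|\le\eta$ by $|H|$ proves (2). Since $|\mu\cdot\omega|\le Cm\sqrt\eta$, (3) follows. ∎

### Proof of Lemma 5

Write $w_j,w'_j$ for the residual vectors of the two DAGs. By faithfulness, $w_j$ has support exactly $\{j\}\cup Pa(j)$. Within this support, $j$ is the only index $i$ with $\operatorname{Cov}(w_j\cdot L,L_i)\ne0$. Hence $w_j=\pm w'_l$ only if $j=l$ and $j$ is unchanged.

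Unchanged nodes have $w_j=w'_j$. The changed nodes therefore give two orthonormal bases of one subspace $V$, and all inner products between these bases have modulus at most a constant $\lambda<1$.

(a) For a unit vector $w$, the variable $w\cdot L$ has mean 0, variance 1 and fourth moment at most $\kappa$ in either model. Its characteristic function is therefore within $C|t|^3$ of $\gamma(t)$. For $w\in\mathcal W$ and $|t|\le S$, this gives
$$|f(tw)-f'(tw)|\le\min(\zeta,C|t|^3)\le C\zeta^{1/6}|t|^{5/2}.$$

Let $\psi$ be the supremum of $|u(t)-\gamma(t)|/|t|^{5/2}$ over $0<|t|\le S$ and $u\in\{f_j,f'_j:j\text{ changed}\}$. It is finite. For a changed $j$, write $w_j=\sum_lc_lw'_l$, summing over changed nodes. Then $f_j(t)=f(tw_j)$, $f'(tw_j)=\prod_lf'_l(c_lt)$ and $\gamma(t)=\prod_l\gamma(c_lt)$. Consequently,
$$\frac{|f_j(t)-\gamma(t)|}{|t|^{5/2}}\le C\zeta^{1/6}+\psi\sum_l|c_l|^{5/2}\le C\zeta^{1/6}+\sqrt\lambda\,\psi .$$
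The same holds with the models exchanged. Thus $\psi\le C\zeta^{1/6}/(1-\sqrt\lambda)$.

(b) Suppose the conclusion fails, and let $z$ witness the conflict. If $z$ is changed, part (a) gives $|f_z(t)-\gamma(t)|\le C\delta^{40/6-5/2}\le\delta^4$ for $|t|\le(1+\xi)T$. If $z$ is unchanged, then $f'(tw_z)=\gamma(t)$ and the same bound is immediate. By (4),
$$d(\varepsilon_z)\le\delta/(1+\xi)+C\delta^{3/2}<\delta,$$
a contradiction. ∎

### Proof of Lemma 6

Let $P$ be the law and $u$ its characteristic function. Write $\Lambda=\Lambda(S,W)$, and set
$$a=\xi/4,\qquad k=\lceil(1+a)S^2/4\rceil,\qquad l=\lceil aS^2/4\rceil,\qquad \beta=\frac{W^2}{4\Lambda}\le\frac1{4C_\xi}.$$
For large $S$, we have $k+l\le(1+3a)S^2/4\le S^2/2$. Define
$$E_l(x)=\sum_{j<l}\frac{(\beta x^2/2)^j}{j!},\qquad \chi(x)=e^{-\beta x^2/2}E_l(x).$$
Then $0\le\chi\le1$ and $1-\chi(x)\le(\beta x^2/2)^l/l!$. We first show that $\chi\,dP$ and $d\Phi$ give almost the same inner product on polynomials of degree at most $k$.

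*Step 1: damped moments.* We have
$$x^je^{-\beta x^2/2}=i^j\int e^{itx}\phi_\beta^{(j)}(t)\,dt,\qquad |\phi_\beta^{(j)}(t)|=\beta^{-j/2}\sqrt{j!}\,|h_j(t/\sqrt\beta)|\,\phi_\beta(t).$$
The hypothesis gives $\int|u-\gamma|^2\phi_\beta\le e^{-2\Lambda}+8e^{-W^2/(2\beta)}=9e^{-2\Lambda}$. By Cauchy–Schwarz,
$$\Big|\int x^je^{-\beta x^2/2}\,d(P-\Phi)\Big|\le3e^{-\Lambda}\beta^{-j/2}\sqrt{j!}.\tag{6}$$

*Step 2: inner products.* For a polynomial $p=\sum_j p_jx^j$, put $\|p\|_*=\sum_j|p_j|\sqrt{j!}$. The explicit Hermite coefficients and the inequality $\sqrt{(2s)!}\le2^ss!$ give
$$\|h_j\|_*\le\sum_s\binom j{2s}^{1/2}\le2^j,\qquad\|E_l\|_*\le\sum_j\beta^j\le2 .$$

Let $p$ be a complex polynomial of degree at most $k$, with $\int|p|^2d\Phi=1$. Expanding it in the $h_j$ gives $\|p\|_*\le2^{k+1}$. Since $(i+j+s)!\le3^{i+j+s}\,i!\,j!\,s!$, we get $\||p|^2E_l\|_*\le8\cdot12^{k+l}$. Thus (6) yields
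$$\Big|\int|p|^2\chi\,d(P-\Phi)\Big|\le24e^{-\Lambda}(12/\beta)^{k+l}.$$
Put $y=\log(S/W)\ge0$. Then $12/\beta\le48e^{2y}(y+C_\xi)$. For large $C_\xi$,
$$\Lambda-(k+l)\log\frac{12}\beta\ge S^2\Big(\frac{ay}2+C_\xi-\frac12\log\big(48(y+C_\xi)\big)\Big)\ge S^2 .$$

By the Hermite recurrence, multiplication by $x$ has $L^2(\Phi)$ norm at most $2\sqrt{j+1}$ on polynomials of degree at most $j$. Since $(k+l)/l\le2/a$, for large $C_\xi$ we have
$$\int|p|^2(1-\chi)\,d\Phi\le\frac{(2\beta(k+l))^l}{l!}\le\Big(\frac{2e\beta(k+l)}l\Big)^l\le e^{-l}.$$
The two inner products therefore differ in operator norm by at most $\varrho=24e^{-S^2}+e^{-l}$. Taking $p=1$ also gives $\int(1-\chi)\,dP\le\varrho$.

*Step 3: exponentials.* For $|\tau|\le S/2$, let
$$\alpha_j(\tau)=e^{-\tau^2/2}\frac{(i\tau)^j}{\sqrt{j!}},\qquad p_\tau=\sum_{j<k}\alpha_j(\tau)h_j .$$
The polynomial $p_\tau$ has $L^2(\Phi)$ norm at most 1, and it equals 1 at $\tau=0$. The identity $\partial_\tau\alpha_j=i(\sqrt j\,\alpha_{j-1}+\sqrt{j+1}\,\alpha_{j+1})$ and the Hermite recurrence give
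$$\partial_\tau p_\tau-ixp_\tau=i\sqrt k\,(\alpha_kh_{k-1}-\alpha_{k-1}h_k).$$

The numbers $|\alpha_j|^2$ are Poisson probabilities with mean $\tau^2\le S^2/4$, while $k-1\ge(1+a/2)S^2/4$. By the Chernoff bound, $|\alpha_{k-1}|+|\alpha_k|\le e^{-cS^2}$, with $c$ depending only on $\xi$.

Integrate $\partial_\tau(e^{-i\tau x}p_\tau)$ from zero and apply Minkowski's inequality. This gives
$$\|p_\tau-e^{i\tau x}\|\le CS^2e^{-cS^2}$$
in $L^2(\Phi)$. By Step 2, the same bound holds in $L^2(\chi\,dP)$. Hence consecutive terms in the list
$$\int e^{2i\tau x}dP,\quad\int e^{2i\tau x}\chi\,dP,\quad\int p_\tau^2\,\chi\,dP,\quad\int p_\tau^2\,d\Phi,\quad\int e^{2i\tau x}d\Phi$$
differ by at most $\varrho+CS^2e^{-cS^2}$. For large $S$, this proves $|u(2\tau)-\gamma(2\tau)|\le e^{-S}$. ∎

### Proof of Theorem 2

Suppose every conflicting pair has $|F-F'|>\eta$ somewhere in $[-B,B]^{Nm}$, where $B\ge1$. Each $F$ is $Cm$-Lipschitz for the maximum norm. Such a pair therefore differs by more than $\eta/2$ somewhere on the grid of Algorithm 1.

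By Hoeffding's inequality and a union bound,
$$n=\big\lceil C\eta^{-2}m\log(CBm/\eta)\big\rceil\tag{7}$$
samples give $|F-\widehat F|<\eta/4$ on the whole grid with probability at least $2/3$. On that event the algorithm is correct.

In each part, we choose $\eta$ and a constant $B$, suppose that a conflicting pair has $|F-F'|\le\eta$ on the cube, and derive a contradiction. The stated bound then follows from (7).

**Part (a).** Take $B=1$, $S=(1+\xi)T$, $W=c_1m$ and
$$\eta=\exp\big(-\Lambda(S,W/2)-KT^2\big).$$
Here $c_1$ is a small constant, so that in particular $W\le S$. The constant $K$ is chosen last, and the constants $C$ below do not depend on it.

Since $m\le CT$ and $|H|\ge0.9^{Nm}$, Lemma 4 gives, for $\|\omega\|_\infty\le rm$,
$$|f-e^{i\mu\cdot\omega}f'|\le e^{CT}\eta,\qquad|f-f'|\le e^{CT}\sqrt\eta.\tag{8}$$
Let $z$ witness the conflict. We claim that there are real $a,b$, with $|a|+|b|\le Ce^{-T^2}$, such that
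$$|f_z(t)-e^{iat-(1+b)t^2/2}|\le e^{CT^2}\eta\qquad(|t|\le W).\tag{9}$$
If $z$ is unchanged, this is (8) at $\omega=tw_z$, with $a=\mu\cdot w_z$ and $b=0$.

Suppose $z$ is changed. Choose a constant $c_0$ such that the $\Sigma$-ball of radius $c_0m$ lies in $[-rm,rm]^N$. By (8) and Lemma 5(a), for large $K$, every changed $j$ satisfies
$$|f_j/\gamma-1|,\ |f'_j/\gamma-1|\le e^{CT^2}\eta^{1/12}\le e^{-T^2}\quad\text{on }[-c_0m,c_0m].$$
Let $\ell_j$ and $\ell'_j$ be the principal logarithms of these ratios. On the subspace $V$ from the proof of Lemma 5, only changed noises contribute to $f$ and $f'$. For $\omega\in V$ in the ball, the first bound in (8) therefore gives
$$\Big|\sum_{j\text{ changed}}\big(\ell_j(\langle\omega,w_j\rangle)-\ell'_j(\langle\omega,w'_j\rangle)\big)-i\mu\cdot\omega\Big|\le e^{CT^2}\eta .\tag{10}$$

Choose a changed node $y$ with $\theta=\langle w_z,w'_y\rangle\ne0$, and recall that $|\theta|<1$. At $\omega=tw_z$, take three successive differences of the expression in (10), with increments
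$$hw_z,\qquad\frac h\theta\,w'_y,\qquad\frac h{1-\theta^2}(w_z-\theta w'_y).$$
The first removes every $\ell_j$ with $j\ne z$. The second removes every $\ell'_j$ with $j\ne y$. The third removes $\ell'_y$. The linear term also vanishes. Each increment has inner product $h$ with $w_z$, so what remains is $\Delta_h^3\ell_z(t)$.

If $c_1$ is small and $t,t+3h\in[-W,W]$, all eight evaluation points lie in the ball. Hence $|\Delta_h^3\ell_z(t)|\le8e^{CT^2}\eta$. By F1, $\ell_z$ is within $e^{CT^2}\eta$ of $iat-bt^2/2$ on $[-W,W]$. Evaluating at $t=W\ge2c_1$ gives $|a|+|b|\le Ce^{-T^2}$. This proves (9).

Put $Y=(\varepsilon_z-a)/\sqrt{1+b}$. For large $K$, (9) places its characteristic function within $e^{-\Lambda(S,W/2)}$ of $\gamma$ on $[-W/2,W/2]$. Lemma 6 and (4) give
$$d(\varepsilon_z)\le d(Y)+C(|a|+|b|)\le\frac\delta{1+\xi}+o(\delta)<\delta,$$
a contradiction.

**Part (b).** By monotonicity, assume $m=\lceil(1+\xi)m_*\rceil$. Set
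$$b=\frac\pi\sigma\cdot\frac{1+3\xi/4}{1+\xi}<\frac\pi\sigma .$$

There are constants $B\ge\max(1,b)$ and $c_2\in(0,0.9)$ such that every permitted error law has $|g(s)|\ge c_2$ for some $s\in[b,B]$. Otherwise, a sequence of such laws would have $\sup_{[b,k]}|g_k|\le1/k$. The sequence is tight. A weak limit would have second moment at most $\sigma^2$ and a characteristic function vanishing outside $[-b,b]$, contrary to F3.

Take this $B$ and $\eta=e^{-KT}$, with $K$ a large constant. We first calibrate the errors on $[-B,B]$. For $|s|\le B$, set $t_{ij}=s$, set the other entries of row $i$ to $-s/(m-1)$, and set all remaining entries to zero. Every row sum vanishes, so
$$F(t)=g_{ij}(s)R,\qquad R=\prod_{l\ne j}g_{il}\big(-s/(m-1)\big).$$
For large $m$, we have $|R|\ge1-\sigma^2B^2/(2(m-1))\ge1/2$. Lemma 4 gives $|R-R'|\le Cm\sqrt\eta$. Therefore $|g_{ij}-g'_{ij}|\le Cm\sqrt\eta$ on $[-B,B]$, and so $|H-H'|\le Cm^2\sqrt\eta$ on the cube.

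Let $m_0=\lceil B/r\rceil$, and take any $\omega$ with $\|\omega\|_\infty\le b(m-m_0)$. We construct a point $t$ of the cube with row sums $\omega_i$.

For $j\le m-m_0$, choose $s_{ij}\in[b,B]$ with $|g_{ij}(s_{ij})|\ge c_2$. Keep the longest initial run whose sum is at most $|\omega_i|$, and replace the other entries by zero. The amount still needed to reach $|\omega_i|$ lies in $[0,B]$. Divide it equally among the last $m_0$ entries, so that each is at most $r$. Finally, multiply the row by the sign of $\omega_i$.

This point has $|H(t)|\ge c_2^{Nm}$. By (1), for large $K$,
$$|f(\omega)-f'(\omega)|\le c_2^{-Nm}\big(\eta+Cm^2\sqrt\eta\big)\le\delta^{40}.$$
For small $\delta$, we have $b(m-m_0)\ge(1+\xi/2)A_\infty T$. This contradicts Lemma 5(b), applied with $\xi/2$.

**Part (c).** By monotonicity, it suffices to treat $m\le\delta^{-2}$. Take $B=1$ and
$$\eta=\delta^{90}\exp\big(-(1+\xi)^3\sigma^2A_2^2T^2/(2m)\big).$$
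Let $\omega=sw$, with $w\in\mathcal W$ and $|s|\le(1+\xi)T$, and set $t_{ij}=\omega_i/m$. If $m\ge CT$ with $C$ large, then $|t_{ij}|\le r$ and
$$|g_{ij}(t_{ij})|\ge1-\sigma^2t_{ij}^2/2\ge\exp\big(-(1+\xi)\sigma^2t_{ij}^2/2\big).$$
Thus $\eta/|H(t)|\le\delta^{90}$. By (3), $|f(\omega)-f'(\omega)|\le\delta^{90}+C\delta^{43}\le\delta^{40}$, which contradicts Lemma 5(b). ∎

### Proofs of Theorem 3 and Corollary 1

Let $m\le(1-\xi)m_*$. The lower bound follows from Theorem 1(a) when $m_*/m$ exceeds a large constant, and from Theorem 1(b) otherwise. Theorem 2(a) matches it.

Let $m\ge(1+\xi)m_*$. The lower bound follows from Theorem 1(c) and (d). The upper bound follows from Theorem 2(b) when $m\le CT$, and from Theorem 2(c) otherwise.

In the two limiting regimes, the additive terms in parts (a) and (c) are negligible. Letting $\xi\to0$ after $\delta\to0$, and using $T^2=\pi/(2\delta^2)$, gives the leading constants. By monotonicity, $\log n^*\ge c/\delta$ for all $m\le(1+\xi)m_*$. Together with the formula above the threshold, this gives the criterion for polynomial sample size.

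For Corollary 1, $\mathcal W$ consists of $(1,0)$, $(0,1)$, $(-\rho,1)/\sqrt{1-\rho^2}$ and $(1,-\rho)/\sqrt{1-\rho^2}$. Any two models with opposite directions that satisfy the promise conflict, because both nodes are changed. The proof of Theorem 2 uses only A1, A2 and conflict. It therefore applies when Algorithm 1 searches over the promised class.

For the lower bounds, give the effect the noise $\nu$ in each of the two directions. The two residual vectors have equal norms. In each construction for Theorem 1, both observed laws are then close to the same $P_\Phi$. By the triangle inequality, the lower bounds on the sample size change by at most a factor of four. ∎
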